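\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rS}{\mathcal{S}}
\newcommand{\rQ}{\mathcal{Q}}
\newcommand{\mtx}[1]{\mathbf{#1}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\mob}{\operatorname{mob}}
\newcommand{\bias}{\operatorname{bias}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title{Spectral projections and the sharp rate\\ of the iterated bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iterated bootstrap reduces the bias of a plug-in estimator using only evaluations of the target functional.
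Sch\"afer related it to M\"obius inversion on the partition lattice and deduced that, with $N$ samples, it suppresses the bias of moment polynomials up to order about $\sqrt N$.
This work determines what happens beyond that order.
For an analytic function of the mean of bounded data, $k$ iterations with $\sqrt N\ll k\le e^{o(N)}$ leave a worst-case bias of at most $\rho^{-(1-o(1))J}$, where $J=(2N\log(k/\sqrt N))^{1/2}$.
We identify the best constant $\rho$ for every such function.
More iterations, or a linear number of nonstationary steps, make the bias exponentially small in $N$, while the estimator stays within $O(1/N)$ of the plug-in estimator.
For band-limited functionals of sub-Gaussian data, we improve the attainable bias from $N^{-c\sqrt N}$ to $N^{-N/2+o(N)}$.
Finally, we answer Sch\"afer's question on inverting the mean of a random matrix.
\end{abstract}

\section{Introduction and overview}

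\subsection{Background: Many iterations of the bootstrap}

\paragraph{Bias correction.}
A nonlinear functional $F$ evaluated at the empirical distribution of $N$ samples from $P$ is in general a biased estimator of $F(P)$.
The bootstrap estimates this bias by resampling, and the correction can be repeated.
For smooth $F$ and fixed $k$, the bias after $k$ repetitions is $O(N^{-k-1})$ \cite{HM}.
Nonasymptotic results for fixed $k$ are known in the binomial model \cite{JH} and in high-dimensional parametric models \cite{Kol,LS}.

\paragraph{Growing numbers of iterations.}
Sch\"afer \cite{Sch} allows $k$ to grow with $N$ and treats general distributions.
He represents resampling on moment polynomials of order $m$ by a triangular matrix $\mtx S$ indexed by set partitions.
One iteration multiplies the bias by $\Id-\mtx S$, which is a uniform contraction in the $1$-norm exactly when $N\gtrsim m^2$ \cite[Theorem 5.4]{Sch}.
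If $\gamma_m$ measures the terms of order at least $m$ in a moment expansion of $F$, this leads to the bias bound
\begin{equation}\label{eq:old}
  4\big(\gamma_0\,\gamma_{\lceil\sqrt{N/8}\rceil}\big)^{1/2}
\end{equation}
for a suitable $k$ \cite[Theorem 5.7]{Sch}.
The bound is $e^{-c\sqrt N}$ for geometrically convergent expansions and $N^{-c\sqrt N}$ for band-limited functionals.

\paragraph{An open question.}
For $F=\operatorname{tr}(\Id+\E\mtx Y)^{-1}$ with $0\preceq\mtx Y\preceq\sigma\Id$ and $\sigma<1$, the bound \eqref{eq:old} is $O(\sigma^{\sqrt{N/32}})$.
An estimator built from the Neumann series of $F$ has bias $O(\sigma^N)$.
Sch\"afer asks whether the gap comes from his estimates or from the fact that the bootstrap uses $F$ only as a black box \cite[Section 5.2]{Sch}.

\subsection{This work: Sharp rates from the spectral projections of $\mtx S$}

\paragraph{Beyond contraction.}
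The eigenvalues of $\mtx S$ are $\lambda_j=\prod_{i<j}(1-i/N)$, and $k$ iterations leave the fraction $(1-\lambda_j)^{k+1}$ of the $j$-th spectral component of $F$ as bias.
Since $\mtx S$ is not normal, the difficulty is to bound these components.
The signs of the M\"obius function give a first bound, which implies
\[
  (1-\lambda_m)^k\le\|(\Id-\mtx S)^k\|_1\le(5/2)^m(1-\lambda_m)^k
\]
for all $N,m,k\ge1$ (Theorem~\ref{thm:lattice}).
For rapidly convergent expansions, this raises the order $\sqrt{N/8}$ in \eqref{eq:old} to $N$ (Theorem~\ref{thm:series}).

\paragraph{The sharp rate.}
For bounded data, we replace the factor $(5/2)^m$ by a subexponential one.
To do so, we write resampling as a flow in the parameter $1/N$ whose generator is almost diagonal in a basis of orthogonal polynomials.
Our main result (Theorems~\ref{thm:upper} and~\ref{thm:sharp}) applies to $F(P)=\Phi(\E_Px)$, where $P$ lives on a convex body $K$ and $\Phi$ is any function analytic near $K$.
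For regularly growing $k$ with $\sqrt N\ll k\le e^{o(N)}$, the worst-case bias satisfies
\[
  \limsup_{N\to\infty}\ \bias_{N,k}^{1/J}=\frac1{\rho(\Phi)},
  \qquad J=\sqrt{2N\log(k/\sqrt N)}.
\]
Here $\rho(\Phi)>1$ indexes the largest of an explicit family of complex domains to which $\Phi$ extends.
For an interval these are the Bernstein ellipses, so that the bootstrap has the rate of best polynomial approximation of degree $J$.
The upper bound also covers all geometrically convergent moment expansions on a cube.

\paragraph{Exponentially small bias.}
For all these functionals, the bias reaches $e^{-cN}$ after exponentially many ordinary iterations, or after $O(N)$ steps of Sch\"afer's nonstationary iteration.
His question has a two-part answer (Corollary~\ref{cor:inverse}).
With $k\asymp\sqrt N$, the bias really is $e^{-\Theta(\sqrt N)}$.
But black-box access is no obstruction, since $N-1$ nonstationary steps give bias $O((\sigma/(1+\sigma/2))^N)$.

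\section{The bootstrap and the partition lattice}

\paragraph{Notation.}
A functional is a real function of a distribution $P$ on a measurable space $\mathcal X$.
Its value at an empirical distribution is assumed to be measurable in the sample.
We write $\|F\|_\infty=\sup_P|F(P)|$, and use $\|\cdot\|_\infty$ and $\|\cdot\|_1$ also for induced operator norms.
Constants $C$ may change from line to line and never depend on $N$ or $k$.
The resampling operator is $[\rS F](P)=\E F(\hat P)$, where $\hat P$ is the empirical distribution of $N$ independent draws from $P$.
The numbers $\lambda_j=\prod_{i=0}^{j-1}(1-i/N)$ satisfy $1=\lambda_1>\dots>\lambda_N>0$, vanish for $j>N$, and obey
\begin{equation}\label{eq:lambda}
  \exp\Big(-\frac{j(j-1)}{2(N-j)}\Big)\le\lambda_j\le\exp\Big(-\frac{j(j-1)}{2N}\Big),\qquad j<N.
\end{equation}

\paragraph{Residual polynomials.}
Starting from $G=F$, a bootstrap step of size $a$ replaces $G$ by $G+a(F-\rS G)$.
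The ordinary bootstrap takes $k$ steps of size one.
The nonstationary bootstrap of \cite[Section 5.3]{Sch}, with its redundant first step omitted, takes the sizes $1/\lambda_2,\dots,1/\lambda_{k+1}$, where $k<N$.
The estimator is $[\psi(\rS)F](\hat P)$ and its bias is $-[\phi(\rS)F](P)$, where $\psi(t)=(1-\phi(t))/t$ and $\phi$ is, respectively,
\[
  \phi_k(t)=(1-t)^{k+1}\qquad\text{or}\qquad\phi_k^*(t)=\prod_{j=1}^{k+1}(1-t/\lambda_j).
\]
In both cases $\phi(\lambda_j)$ is nondecreasing in $j$, and
\begin{equation}\label{eq:filter}
  0\le\phi(\lambda_j)\le1-\lambda_j,\qquad 1\le\psi(\lambda_j)\le1/\lambda_j,\qquad 1\le j\le N.
\end{equation}

\paragraph{Partitions.}
Let $\Pi(m)$ be the set of partitions of $\{1,\dots,m\}$, with $\sigma\le\pi$ if $\sigma$ refines $\pi$, and with finest element $\hat0$.
For $\sigma\le\pi$, let $n_b$ be the number of blocks of $\sigma$ inside the block $b$ of $\pi$.
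The M\"obius function satisfies \cite[Section 3.10]{Sta}
\begin{equation}\label{eq:mob}
  \mob(\sigma,\pi)=\prod_{b\in\pi}(-1)^{n_b-1}(n_b-1)!,\qquad
  \sum_{\sigma\le\tau\le\pi}\mob(\sigma,\tau)\,t^{\#\tau}=\prod_{b\in\pi}\prod_{i=0}^{n_b-1}(t-i).
\end{equation}
\emph{Level} $j$ of $\R^{\Pi(m)}$ is the span of the unit vectors $\mtx e_\pi$ with $\#\pi=j$, and $\Id_j$ is the coordinate projection onto it.

\paragraph{The resampling matrix.}
For a kernel $g:\mathcal X^m\to\R$, define $\mu_\pi(g)(P)=\E g(x_1,\dots,x_m)$, where each block of $\pi$ receives one independent draw from $P$, shared by all its indices.
Product kernels give the moment products of \cite{Sch}.
Linear combinations of functionals $\mu_\pi(g)$ with $\#\pi\le j$ are said to have \emph{degree at most} $j$.
Sorting the terms of $\mu_\sigma(g)(\hat P)$ by the coincidences among their sample indices gives, as in \cite[Theorem 4.4]{Sch},
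\begin{equation}\label{eq:S}
  \rS\mu_\sigma(g)=\sum_\pi S_{\pi\sigma}\,\mu_\pi(g),\qquad
  \mtx S=\mtx\Lambda\mtx E,\qquad
  \mtx\Lambda=\operatorname{diag}(\lambda_{\#\pi}),\qquad
  E_{\pi\sigma}=h^{\#\sigma-\#\pi}1_{\sigma\le\pi},
\end{equation}
with $h=1/N$.
By M\"obius inversion, $(\mtx E^{-1})_{\pi\sigma}=h^{\#\sigma-\#\pi}\mob(\sigma,\pi)$ for $\sigma\le\pi$.

The column $\mtx S\mtx e_\sigma$ is the law of the partition obtained when each block of $\sigma$ picks one of $N$ labels at random and blocks with equal labels merge.
This is the Wright--Fisher genealogy \cite{Kin}.
Any $j$ given blocks remain separate for $t$ rounds with probability $\lambda_j^t$, so a union bound gives
\begin{equation}\label{eq:survive}
  \sum_{\#\pi\ge j}(\mtx S^t)_{\pi\sigma}\le\binom{\#\sigma}{j}\lambda_j^t.
\end{equation}

\paragraph{Spectral projections.}
The matrix $\mtx S$ is block triangular, with diagonal block $\lambda_j\Id$ on level $j$, and its range lies in the levels $\le N$.
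It is therefore annihilated by $t\prod_{j=1}^N(t-\lambda_j)$.
The same holds for $\rS$ on bounded functionals, because
\begin{equation}\label{eq:kernel}
  \rS F=\mu_{\hat0}(g),\qquad g(x_1,\dots,x_N)=F\big((\delta_{x_1}+\dots+\delta_{x_N})/N\big).
\end{equation}
For $1\le j\le N$, let $\mtx Q_j$ and $\rQ_j$ be the spectral projections of $\mtx S$ and $\rS$ for $\lambda_j$.
They are given by the same polynomial in $\mtx S$ and $\rS$.
If $F$ has degree at most $m$, with $1\le m\le N$, then $F=\sum_{j\le m}\rQ_jF$.
By triangularity, $\mtx Q_j$ maps into the levels $\le j$ and vanishes on the levels $<j$.
Since the eigenvalues decrease with the level, it follows that
\begin{equation}\label{eq:factor}
  \mtx Q_j=(\mtx Q_j\Id_j)(\Id_j\mtx Q_j),\qquad
  \Id_j\mtx Q_j=\lim_{t\to\infty}\lambda_j^{-t}\,\Id_j\mtx S^t,\qquad
  \mtx Q_j\Id_j=\lim_{t\to\infty}\lambda_j^{t}\,\mtx S^{-t}\Id_j,
\end{equation}
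where the inverse is taken on the levels $\le j$.

\section{The bootstrap on moment polynomials of arbitrary order}

\paragraph{From signs to norms.}
Let $\iota$ be the linear map that sends $\mtx e_\pi$ to the polynomial $x^{\#\pi}$.
Applying \eqref{eq:S} to Bernoulli$(x)$ data shows that $\iota\mtx S=B_N\iota$, where $B_Nf(x)=\sum_if(i/N)\binom Nix^i(1-x)^{N-i}$ is the Bernstein operator.
If the signs of a vector $\mtx v$ alternate with the level, then $\|\mtx v\|_1=|(\iota\mtx v)(-1)|$.
We combine this with a theorem of Cooper and Waldron \cite{CW}: for $2\le j\le N$, the unique monic eigenpolynomial of $B_N$ of degree $j$ has all its zeros in $[0,1]$.

\begin{theorem}\label{thm:lattice}
For all $N,m,k\ge1$, we have on $\R^{\Pi(m)}$
\[
  \|\mtx Q_j\|_1\le\binom mj\Big(\frac32\Big)^j,\qquad
  (1-\lambda_m)^k\le\|(\Id-\mtx S)^k\|_1\le\Big(\frac52\Big)^m(1-\lambda_m)^k.
\]
\end{theorem}
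\begin{proof}
By \eqref{eq:survive} and \eqref{eq:factor}, $\|\Id_j\mtx Q_j\|_1\le\binom mj$.
On the levels $\le j$, the nonzero entries of $\mtx S^{-1}=\mtx E^{-1}\mtx\Lambda^{-1}$ have the sign $(-1)^{\#\sigma-\#\pi}$, and so do those of its powers.
Thus $\mtx Q_j\mtx e_\sigma$ alternates with the level when $\#\sigma=j$.
Its image under $\iota$ is $x$ if $j=1$, and the monic eigenpolynomial of degree $j$ otherwise.
By uniqueness, the zeros $x_i$ of the latter are symmetric about $1/2$.
The inequality of arithmetic and geometric means gives $\prod_i(1+x_i)\le(3/2)^j$.
Hence $\|\mtx Q_j\Id_j\|_1\le(3/2)^j$, which proves the first claim.

For $m\le N$, insert this into $(\Id-\mtx S)^k=\sum_{j\le m}(1-\lambda_j)^k\mtx Q_j$.
For $m>N$, where $\lambda_m=0$, insert it into $(\Id-\mtx S)^k=\Id+\sum_{j\le N}((1-\lambda_j)^k-1)\mtx Q_j$.
The binomial theorem gives the upper bound in both cases.
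The lower bound is a diagonal entry.
\end{proof}

\paragraph{Infinitely many iterations.}
The polynomial $\phi^*_{N-1}$ equals one at zero and vanishes at $\lambda_1,\dots,\lambda_N$.
Thus $\phi^*_{N-1}(\mtx S)=\lim_{k\to\infty}(\Id-\mtx S)^k$.
For this limit the constant $5/2$ improves.

\begin{theorem}\label{thm:limit}
The matrix $\phi^*_{N-1}(\mtx S)$ vanishes for $m\le N$ and has $1$-norm at most $2^{m+1}$ for $m>N$.
\end{theorem}
\begin{proof}
The matrix projects onto the kernel of $\mtx S$ along its range.
By \eqref{eq:S}, it equals $\Id-\mtx Z$ with $\mtx Z=\mtx E^{-1}(\sum_{j\le N}\Id_j)\mtx E$, and it vanishes on the levels $\le N$.
Fix $\sigma$ with $q=\#\sigma>N$.

We first show that $\mtx Z\mtx e_\sigma$ alternates.
Using Stirling numbers of the second kind, put $\chi_n(t)=\sum_{l}\genfrac\{\}{0pt}{}{n}{l}(-1)^{l-1}(l-1)!\,t^l$.
For $\pi\ge\sigma$ with $\#\pi\le N$,
\[
  Z_{\pi\sigma}=h^{q-\#\pi}\sum_{\sigma\le\tau\le\pi,\ \#\tau\le N}\mob(\tau,\pi)
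  =h^{q-\#\pi}\,[t^N]\,\frac{\prod_{b\in\pi}\chi_{n_b}(t)}{1-t}.
\]
Some $n_b$ is at least two, and the Stirling recurrence gives $\chi_{n_b}/(1-t)=t\chi_{n_b-1}'$.
The fraction is thus a product of $\#\pi$ polynomials whose nonzero coefficients of $t^l$ have the sign $(-1)^{l-1}$.
Hence $(-1)^{N-\#\pi}Z_{\pi\sigma}\ge0$.

The polynomial $f=\iota\mtx Z\mtx e_\sigma$ has degree at most $N$ and satisfies $B_N(x^q-f)=0$.
So it interpolates $x^q$ at $0,1/N,\dots,1$.
With $w=\prod_{i=1}^{N-1}(1+i/N)$, the divided difference formula for the interpolation error reads
\[
  |(-1)^q-f(-1)|=2w\,[z^{q-N-1}]\,\frac1{(1-z^2)\prod_{i=1}^{N-1}(1-zi/N)}.
\]
This power series has nonnegative coefficients and takes the value $\frac43\,2^{N-1}/w$ at $z=1/2$.
The error is therefore at most $\frac23\,2^q$, and $\|(\Id-\mtx Z)\mtx e_\sigma\|_1=1+|f(-1)|\le2+\frac23\,2^q\le2^{m+1}$.
\end{proof}

\paragraph{Bounded functionals.}
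We also need a rough bound that does not involve the order.
Call $\phi$ \emph{$\delta$-admissible} if $\phi=\phi_k$ with $k+1\le e^{\delta N}$, or $\phi=\phi_k^*$ with $k+1\le\delta N$.

\begin{lemma}\label{lem:rough}
For every $\epsilon>0$ there is $\delta>0$ such that, for large $N$, every $\delta$-admissible $\phi$ satisfies
\[
  \|\phi(\rS)\|_\infty\le e^{\epsilon N},\qquad\|\psi(\rS)\|_\infty\le e^{\epsilon N},\qquad
  \phi(\lambda_M)\ge e^{-\epsilon N}\ \text{ for some }2\le M\le\epsilon N.
\]
\end{lemma}
\begin{proof}
Take a small $\theta<1/2$, and put $M=\lceil\theta N\rceil$, $\delta=\theta^2/4$, and
\[
  \Gamma=\sum_{j=0}^M\frac{(3N/2)^j}{j!}\le\Big(\frac{3eN}{2M}\Big)^M.
\]
We have $\rQ_j=\lambda_j^{-1}\rQ_j\rS$ and $\binom Nj=\lambda_jN^j/j!$.
So \eqref{eq:kernel} and Theorem~\ref{thm:lattice} give $\|\rQ_j\|_\infty\le(3N/2)^j/j!$.
The operator $\mathcal T=\mathrm{Id}-\sum_{j<M}\rQ_j$ thus has norm at most $\Gamma$, and it annihilates functionals of degree less than $M$.
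By \eqref{eq:kernel} and \eqref{eq:survive}, $\|\mathcal T\rS^t\|_\infty\le\Gamma\binom NM\lambda_M^{t-1}\le\Gamma^2\lambda_M^t$ for $t\ge1$.
Every polynomial $f(x)=\sum_tf_tx^t$ therefore satisfies
\[
  \|f(\rS)\|_\infty\le\Gamma\max_{j<M}|f(\lambda_j)|+\Gamma^2\sum_t|f_t|\lambda_M^t.
\]
For large $N$, we have $(k+1)\lambda_M\le1/2$ in the ordinary case, by \eqref{eq:lambda}, and $k+1<M$ in the nonstationary case.
The last sum is then at most $2^M$ for $f=\phi$ and at most $2^M/\lambda_M$ for $f=\psi$.
By \eqref{eq:filter} and $1/\lambda_M\le2^M$, both norms are at most $2\Gamma^24^M$.
Moreover, $\phi(\lambda_M)\ge1/2$ in the ordinary case, and $\phi(\lambda_M)\ge(1-\lambda_M/\lambda_{M-1})^M=((M-1)/N)^M$ in the nonstationary case.
The claims follow because $\theta\log(1/\theta)\to0$ as $\theta\to0$.
\end{proof}

\section{Resampling as a flow}

An exponential factor in the bound on $\mtx Q_j$ changes the rate for analytic functionals, and gives no decay when their expansions converge too slowly.
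This section removes that factor.

\paragraph{The generator.}
Regard $\mtx S=\mtx S(h)$ in \eqref{eq:S} as a function of $h\in[0,1/m]$, with $\lambda_j(h)=\prod_{i<j}(1-ih)$, so that $\mtx S(0)=\Id$.
Let $\mtx n$ multiply level $j$ by $j$.
Let $\mtx A_s\mtx e_\sigma$ be the sum, over ordered $(s+1)$-tuples of distinct blocks of $\sigma$, of the unit vector of the partition in which these blocks are merged.

\begin{lemma}\label{lem:generator}
We have $\mtx S'(h)=\mtx L(h)\mtx S(h)$, where
\begin{equation}\label{eq:L}
  \mtx L(h)=\sum_{s=1}^{m-1}\frac{(-h)^{s-1}}{s(s+1)}\Big(\mtx A_s-\prod_{i=0}^s(\mtx n-i)\Big)\prod_{i=1}^s\big(1-(\mtx n-i)h\big)^{-1}.
\end{equation}
The diagonal of $\mtx L(h)$ on level $j$ is $-\kappa_j(h)$, where $\kappa_j(h)=\sum_{i<j}i/(1-ih)$.
In particular, $\kappa_j-\kappa_l\ge(j-l)^2/2$ for $j\ge l\ge1$.
\end{lemma}
\begin{proof}
We have $\mtx S'\mtx S^{-1}=\mtx\Lambda'\mtx\Lambda^{-1}+\mtx\Lambda\mtx E'\mtx E^{-1}\mtx\Lambda^{-1}$, and the first term is the stated diagonal.
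For $\sigma<\pi$, \eqref{eq:mob} gives
\[
  (\mtx E'\mtx E^{-1})_{\pi\sigma}
  =h^{\#\sigma-\#\pi-1}\sum_{\sigma\le\tau\le\pi}(\#\tau-\#\pi)\mob(\sigma,\tau)
  =h^{\#\sigma-\#\pi-1}\frac{d}{dt}\Big|_{t=1}\prod_{b\in\pi}\prod_{i=1}^{n_b-1}(t-i).
\]
This vanishes unless exactly one $n_b$ exceeds one.
If that $n_b$ is $s+1$, it equals $(-h)^{s-1}(s-1)!$, while the entry of $\mtx A_s$ is $(s+1)!$.
For $\#\sigma=j$, conjugation by $\mtx\Lambda$ contributes the factor $\lambda_{j-s}/\lambda_j=\prod_{i=1}^s(1-(j-i)h)^{-1}$.
So $\mtx S'\mtx S^{-1}$ agrees with \eqref{eq:L} off the diagonal.
The column sums of $\mtx S(h)$ are polynomials in $h$ that equal one at every $h=1/N$, hence everywhere.
Thus $\mtx S'\mtx S^{-1}$ has zero column sums.
So does \eqref{eq:L}, and the diagonals agree as well.
Finally, $\kappa_j-\kappa_l\ge1+\dots+(j-l)$.
\end{proof}

\paragraph{Triangular flows.}
Because of these quadratic gaps, the off-diagonal part of the generator enters the spectral projections only through the square root of its norm.

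\begin{lemma}\label{lem:flow}
Let $X=X_1\oplus\dots\oplus X_m$ be a finite-dimensional normed space whose norm is the sum of the norms of the components.
For $t\in[0,h]$, let $\mtx K(t)$ act on $X_j$ as a scalar $\kappa_j(t)$, with $\kappa_j-\kappa_l\ge(j-l)^2/2$ for $j\ge l$.
Let $\mtx R(t)$ map each $X_j$ into $\bigoplus_{l<j}X_l$, with $\|\mtx R(t)\|\le\omega$.
Assume that both are continuous, and let $\mtx U'=(\mtx R-\mtx K)\mtx U$, $\mtx U(0)=\Id$.
Then, for $h>0$, the spectral projections of $\mtx U(h)$ have norm at most $\exp(4\sqrt{2\omega})$.
\end{lemma}
\begin{proof}
The operator $\mtx U(h)$ is block triangular with the strictly decreasing scalar diagonal blocks $\exp(-\int_0^h\kappa_j)$, so \eqref{eq:factor} applies to it.
Extend $\mtx K$ and $\mtx R$ periodically, so that $\mtx U(ih)=\mtx U(h)^i$.
Fix $j$ and put $\mtx V(t)=\exp(\int_0^t\kappa_j)\mtx U(t)$.
It suffices to bound $\Id_j\mtx V(t)$ and $\mtx V(t)^{-1}\Id_j$ by $\exp(2\sqrt{2\omega})$ for all $t$.

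With $\mtx T(t,t')=\exp(-\int_{t'}^t(\mtx K-\kappa_j))$, variation of constants gives the finite Dyson series
\begin{align*}
  \mtx V(t)&=\sum_{s\ge0}\int_{0<t_1<\dots<t_s<t}\mtx T(t,t_s)\mtx R(t_s)\cdots\mtx T(t_2,t_1)\mtx R(t_1)\mtx T(t_1,0),\\
  \mtx V(t)^{-1}&=\sum_{s\ge0}(-1)^s\int_{0<t_1<\dots<t_s<t}\mtx T(t_1,0)^{-1}\mtx R(t_1)\mtx T(t_2,t_1)^{-1}\cdots\mtx R(t_s)\mtx T(t,t_s)^{-1}.
\end{align*}
In $\Id_j\mtx V(t)$, a factor $\mtx T$ with $i$ factors $\mtx R$ to its left may be restricted to the components $\ge j+i$.
In $\mtx V(t)^{-1}\Id_j$, a factor $\mtx T^{-1}$ with $i$ factors $\mtx R$ to its right acts on the components $\le j-i$.
In either case it has norm at most $e^{-i^2u/2}$ there, where $u$ is the length of its time interval.
Integrating over the $s$ lengths with $i\ge1$ bounds the $s$-th term by $(2\omega)^s/(s!)^2$.
The sum of these bounds is at most $\exp(2\sqrt{2\omega})$.
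\end{proof}

\paragraph{Polynomials on the simplex.}
We now look for a norm in which $\omega$ is a small multiple of $m^2$.
Let $\Delta$ be the simplex of probability vectors $p\in\R^D$, $D\ge2$, with coordinates $p_1,\dots,p_{D-1}$ and partial derivatives $\partial_c$.
Put $\partial_D=0$.
For $1\le c\le D$, the operator $\nabla_c=\partial_c-\sum_{c'<D}p_{c'}\partial_{c'}$ differentiates along the vector from $p$ to the $c$-th vertex.
Define
\[
  \mtx G=\frac12\sum_{c,c'<D}(p_c1_{c=c'}-p_cp_{c'})\partial_c\partial_{c'},\qquad
  \mtx H=\mtx G+\frac12\sum_{c=1}^D\nabla_c.
\]
These are the Wright--Fisher diffusion generators without and with mutation.
The diagonalization of $\mtx H$ by orthogonal polynomials is classical \cite{Gri}.
In $L^2$ of the uniform distribution on $\Delta$, let $V_l$ be the space of polynomials of degree at most $l$ orthogonal to all polynomials of lower degree.
For $f=\sum_lf_l$ with $f_l\in V_l$, put $|f|_\eta=\sum_le^{\eta l}\|f_l\|_{L^2}$.

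\begin{lemma}\label{lem:simplex}
The operator $\mtx H$ preserves each $V_l$.
If $0<\eta\le1$, $m\ge D$, and $\deg f\le m$, then
\[
  |p_cf|_\eta\le5|f|_\eta,\qquad|\nabla_cf|_\eta\le\frac{6m}\eta|f|_\eta,\qquad
  |\partial_cf|_\eta\le\frac{12m}\eta|f|_\eta,\qquad\sup_\Delta|f|\le C_{D,\eta}\,m^D|f|_\eta.
\]
\end{lemma}
\begin{proof}
We have $2\mtx Hf=\sum_{c,c'<D}\partial_c[(p_c1_{c=c'}-p_cp_{c'})\partial_{c'}f]$, and on each facet the coefficient matrix annihilates the normal.
So $\mtx H$ is symmetric.
As it does not raise degrees, it preserves $V_l$.
Multiplication by $p_c$ is a symmetric $L^2$-contraction that raises degrees by at most one.
It thus maps $V_l$ into $V_{l-1}\oplus V_l\oplus V_{l+1}$, which gives the first bound.

The vector field of $\nabla_c$ has divergence $-(D-1)$ and nowhere points out of $\Delta$.
By the divergence theorem, the symmetric form
\[
  a(f,g)=(D-1)\langle f,g\rangle-\langle\nabla_cf,g\rangle-\langle f,\nabla_cg\rangle
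\]
is positive semidefinite.
For $f\in V_l$ with $l\le m$, the polynomial $\nabla_cf+lf$ has degree less than $l$.
Hence $a(f,f)=(2l+D-1)\|f\|_{L^2}^2\le3m\|f\|_{L^2}^2$.
For $g\in V_i$ with $i<l$, we have $\langle\nabla_cf,g\rangle=-a(f,g)$.
By the Cauchy--Schwarz inequality for $a$, the component of $\nabla_cf$ in $V_i$ has norm at most $3m\|f\|_{L^2}$.
So does its component $-lf$ in $V_l$.
The second bound follows from $\sum_{i\le l}e^{\eta(i-l)}\le2/\eta$.
The third follows from $\partial_c=\nabla_c-\nabla_D$, and the fourth from the third and the Sobolev embedding $H^D(\Delta)\subset C(\Delta)$.
\end{proof}

\paragraph{General distributions.}
We describe a distribution by the probabilities of finitely many cells, together with a few additional expectations.
It is essential below that the cost $W$ of each additional expectation does not depend on the number of cells.

\begin{theorem}\label{thm:key}
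For every $\epsilon>0$ there is $W\ge1$ such that for every $D\ge2$ there are $C,\delta>0$ with the following property.
Let $p=p(P)$ be the cell probabilities of a measurable partition of $\mathcal X$ into $D$ cells, and let
\[
  F(P)=f(p)\prod_{i=1}^r\E_Pg_i,\qquad\deg f\le l,\qquad|g_i|\le1,\qquad1\le l+r\le\delta N.
\]
Then $\|\rQ_jF\|_\infty\le Ce^{\epsilon l}W^r\sup_\Delta|f|$ for all $j$.
\end{theorem}
\begin{proof}
Put $\eta=\min(\epsilon/4,1)$ and choose $\zeta\in(0,1)$ with $\zeta\log2+4\sqrt{22\zeta/\eta}\le\epsilon/4$.
Let $m=l+\lceil(r+D)/\zeta\rceil$, so that $r,D\le\zeta m$ and $l+r\le m$.
Choosing $\delta$ small makes $m/N$ as small as we wish, in terms of $D$ and $\epsilon$.
We prove the bound $Ce^{\epsilon m}\sup_\Delta|f|$, which gives the claim with $W=e^{\epsilon/\zeta}$.

\emph{Step 1: An invariant space.}
Resampling commutes with mapping a sample to its cell and its values $u_i=g_i(x)$.
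We may thus assume $\mathcal X=\{1,\dots,D\}\times[-1,1]^r$ and $g_i=u_i$.
Splitting each $u_i$ over the cells writes $F$ as a sum over assignments $c:\{1,\dots,r\}\to\{1,\dots,D\}$.
Fix one assignment, and let $r_c$ be the number of indices assigned to cell $c$.
For a nonempty set $b$ of indices that are all assigned to one cell $c(b)$, let
\[
  y_b=\E\Big[1_{\text{cell }c(b)}\prod_{i\in b}u_i\Big].
\]
For a partition $\tau$ of $\{1,\dots,r\}$ into such sets, let $y_\tau=\prod_{b\in\tau}y_b$.
The integrands of $p_1,\dots,p_{D-1}$ and of the $y_b$, together with the constant $1$, are linearly independent.
So the joint range of these functionals has nonempty interior, and we can treat them as independent variables.
Let $X$ be the span of the products $v(p)y_\tau$, with $v$ a polynomial and $\deg v+\#\tau\le m$.
The term of $F$ for our assignment is $f(p)\prod_iy_{\{i\}}\in X$.

Every monomial in $X$ is a moment product.
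Merging some of its factors, by multiplying their integrands, gives zero if they belong to different cells and another monomial in $X$ otherwise.
Hence $\mtx A_s$ acts on $X$, and $\mtx n$ acts by multiplying a monomial by its degree.
For each monomial, the map $\mtx e_\pi\mapsto\mu_\pi$ intertwines the operators on the lattice with those on $X$.
By Lemma~\ref{lem:generator}, the flow generated by \eqref{eq:L} on $X$ equals $\rS$ at time $1/N$.

\emph{Step 2: A norm.}
Fix the distribution $P_0$ at which $\rQ_jF$ will be evaluated.
Put $w_c=p_c(P_0)+r_c/r$, omitting the second term if $r=0$, and
\[
  \Big\|\sum_\tau v_\tau y_\tau\Big\|=\sum_\tau|v_\tau|_\eta\prod_{b\in\tau}w_{c(b)}.
\]
Let $X_j$ be spanned by the $vy_\tau$ with $v\in V_i$ and $i+\#\tau=j$, with any constants included in $X_1$.
The norm is additive over $X=X_1\oplus\dots\oplus X_m$, and $X_1\oplus\dots\oplus X_j$ consists of the polynomials in $X$ of degree at most $j$.
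We let $\mtx H$ act on the coefficients $v_\tau$, so that it preserves each $X_j$.

\emph{Step 3: The generator is close to $\mtx H$.}
We have $\mtx n(vy_\tau)=(\#\tau\,v-\nabla_Dv)y_\tau$, so $\|\mtx n-i\|\le8m/\eta$ for $0\le i\le m$.
Sorting mergers by their cell and by the number $t$ of factors $y_b$ involved gives
\[
  \mtx A_s(vy_\tau)=\sum_{c=1}^D\Big(p_c(\partial_c^{s+1}v)\,y_\tau+\sum_{t=1}^{s+1}\binom{s+1}t(\partial_c^{s+1-t}v)\sum_{b_1,\dots,b_t}y_{\tau'}\Big).
\]
The inner sum runs over ordered tuples of distinct blocks of $\tau$ in cell $c$, and $\tau'$ merges them.
It is empty if $r_c=0$.
Otherwise it multiplies the weight by at most $r_c^tw_c^{1-t}\le2r^t$.
Lemma~\ref{lem:simplex} gives $\|\mtx A_s\|\le5D(12m/\eta+r)^{s+1}\le5D(13m/\eta)^{s+1}$.
For $hm\le\eta/52$, the inverses in \eqref{eq:L} have norm at most two and differ from the identity by at most $16hm/\eta$.
The terms with $s\ge2$ are bounded by a geometric series, and we obtain
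\[
  \|\mtx L(h)-\mtx L(0)\|\le C_{D,\eta}\,hm^3.
\]
For $\mtx L(0)=(\mtx A_1-\mtx n(\mtx n-1))/2$, the same formulas give
\[
  \mtx L(0)(vy_\tau)=\Big(\mtx Gv+\sum_{b\in\tau}\nabla_{c(b)}v-\binom{\#\tau}2v\Big)y_\tau+\frac v2\sum_c\sum_{b_1,b_2}y_{\tau'}.
\]
Since $\sum_{c:\,r_c>0}r_c^2/w_c\le r^2$, it follows that
\[
  \|\mtx L(0)-\mtx H\|\le\Big(\frac D2+r\Big)\frac{6m}\eta+r^2\le\frac{10\zeta m^2}\eta.
\]
For small enough $m/N$, we thus have $\|\mtx L(h)-\mtx H\|\le\omega:=11\zeta m^2/\eta$ for all $h\le1/N$.

By Lemma~\ref{lem:generator}, $\mtx L=\mtx R-\mtx K$, where $\mtx K=\kappa_j$ on $X_j$ and $\mtx R$ maps $X_j$ into the lower components.
Here we use that $\mtx L$ vanishes on $X_1$.
For $x\in X_j$, the vector $\mtx Rx$ is obtained from $(\mtx L-\mtx H)x$ by deleting its component in $X_j$.
So $\|\mtx R\|\le\omega$, and Lemma~\ref{lem:flow} shows that $\rQ_j$ has norm at most $\exp(4m\sqrt{22\zeta/\eta})$ on $X$.

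\emph{Step 4: Evaluation.}
We have $|y_b(P_0)|\le w_{c(b)}$, so $|x(P_0)|\le Cm^D\|x\|$ for $x\in X$ by Lemma~\ref{lem:simplex}.
The term of $F$ for our assignment has norm at most $(m+1)e^{\eta m}\sup_\Delta|f|\prod_cw_c^{r_c}$.
For fixed counts $(r_c)$, the weights are fixed and sum to at most two.
The products $\prod_cw_c^{r_c}$ of the assignments with these counts therefore add up to $\binom r{r_1,\dots,r_D}\prod_cw_c^{r_c}\le2^r$.
There are at most $(r+1)^D$ choices of counts.
Summing over all assignments gives
\[
  |\rQ_jF(P_0)|\le Cm^{2D+1}\exp\Big(\big(\eta+\zeta\log2+4\sqrt{22\zeta/\eta}\big)m\Big)\sup_\Delta|f|\le Ce^{\epsilon m}\sup_\Delta|f|,
\]
with constants that depend only on $D$ and $\epsilon$.
\end{proof}

\section{Consequences for the bias}

\subsection{Rapidly convergent expansions}

We begin with explicit bounds that allow unbounded data.

\begin{theorem}\label{thm:series}
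Let $F=F_0+\sum_{m\ge1}\mu_{\hat0}(g_m)$, with $F_0$ constant and $g_m:\mathcal X^m\to\R$.
Suppose that the numbers $a_m=\max_{\pi\in\Pi(m)}\mu_\pi(|g_m|)(P)$ are summable.
Then, for all $N$ and $k$,
\[
  |\phi_k(\rS)F(P)|\le\sum_{m\ge2}(5/2)^m(1-\lambda_m)^{k+1}a_m,\qquad
  |\phi^*_{N-1}(\rS)F(P)|\le\sum_{m>N}2^{m+1}a_m.
\]
If $\sum_m(5/2)^ma_m<\infty$, then $\phi_k(\rS)F(P)\to\phi^*_{N-1}(\rS)F(P)$ as $k\to\infty$.
\end{theorem}
\begin{proof}
The columns of $\mtx S$ are probability vectors, so $\rS^t\mu_{\hat0}(|g_m|)(P)\le a_m$ for all $t$.
We can therefore apply polynomials in $\rS$ term by term.
By \eqref{eq:S}, the $m$-th term contributes at most $a_m\|\phi(\mtx S)\|_1$.
Now use Theorems~\ref{thm:lattice} and~\ref{thm:limit}, and dominated convergence.
\end{proof}

\paragraph{Band-limited functionals.}
In the following setting, \cite[Section 5.2]{Sch} obtains a bias of $N^{-c\sqrt N}$.

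\begin{corollary}\label{cor:band}
Let $F(P)=\Phi(\E_Px)$ on $\R^d$, where $\sup|\partial^\alpha\Phi|\le C_0B^{|\alpha|}$ for all $\alpha$ and $\E_P|x_i|^m\le\theta^mm^{m/2}$ for all $i,m$.
Put $a=2edB\theta$ and let $N\ge4a^2$.
After $N-1$ nonstationary steps, and also in the limit of infinitely many ordinary iterations, the absolute bias is at most $4C_0(a/\sqrt N)^{N+1}$.
\end{corollary}
\begin{proof}
Let $g_m$ be the $m$-linear form $\mathrm D^m\Phi(0)/m!$.
H\"older's inequality and $m!\ge(m/e)^m$ give $2^ma_m\le C_0(a/\sqrt m)^m$.
Apply Theorem~\ref{thm:series} and sum a geometric series of ratio $a/\sqrt N\le1/2$.
\end{proof}

\subsection{Analytic functionals}

\paragraph{Complex neighborhoods of the simplex.}
For $\rho>1$, put $R_\rho=(\rho+\rho^{-1})/2$ and
\[
  \Delta_\rho=\Big\{z\in\mathbb C^D:\ \sum_cz_c=1,\ \sum_c|z_c|<R_\rho\Big\}.
\]
For $f$ continuous on $\Delta$, let $e_l(f)$ be its uniform distance to the polynomials of degree at most $l$.
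The Bernstein--Walsh--Siciak theorem \cite{Sic}, with Baran's formula for the extremal function of the simplex \cite{Bar}, \cite[Section 5.4]{Kli}, states that
\begin{equation}\label{eq:BWS}
  \limsup_{l\to\infty}e_l(f)^{1/l}\le1/\rho\iff f\text{ extends holomorphically to }\Delta_\rho.
\end{equation}
By the uniform boundedness principle, for $1<\rho'<\rho$ there is a constant $C$, independent of $f$ and $l$, such that $e_l(f)\le C\rho'^{-l}\sup_{\Delta_\rho}|f|$ for all bounded holomorphic $f$ on $\Delta_\rho$.

\begin{definition}\label{def:analytic}
A functional $F$ is \emph{$\rho$-analytic} if for every $W\ge1$ there are a finite measurable partition of $\mathcal X$, with cell probabilities $p$, and an expansion
\[
  F(P)=\sum_\nu f_\nu(p)\prod_{i=1}^{r_\nu}\E_Pg_{\nu,i},\qquad|g_{\nu,i}|\le1,\qquad\sum_\nu W^{r_\nu}\sup_{\Delta_\rho}|f_\nu|<\infty,
\]
where the $f_\nu$ are holomorphic on $\Delta_\rho$ and real on $\Delta$.
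\end{definition}

\paragraph{Two classes of examples.}
Let $K\subset\R^d$ be compact and convex with nonempty interior, and define
\[
  \Omega_\rho=\Big\{\sum_{c=1}^Dz_ca_c:\ D\ge2,\ a_1,\dots,a_D\in K,\ z\in\Delta_\rho\Big\}\subset\mathbb C^d.
\]
For $K=[-1,1]$, this is the interior of the Bernstein ellipse with parameter $\rho$.
In general $\Omega_\rho$ is bounded and convex.
Every small vector in $\mathbb C^d$ is a combination of a fixed affine basis in $K$, with small coefficients of sum zero.
Hence $\Omega_\rho$ is open, and it is relatively compact in $\Omega_{\rho'}$ for $\rho<\rho'$.
As $\rho\downarrow1$, the imaginary parts and the negative real parts of $z\in\Delta_\rho$ tend to zero in the $1$-norm, uniformly in $D$, so $\Omega_\rho$ shrinks to $K$.
Thus every $\Phi$ that is real-analytic near $K$ satisfies
\[
  \rho(\Phi):=\sup\{\rho>1:\ \Phi|_K\text{ extends holomorphically to }\Omega_\rho\}\in(1,\infty].
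\]

\begin{lemma}\label{lem:examples}
\begin{enumerate}
\item[(a)] On $\mathcal X=K$, the functional $\Phi(\E x)$ is $\rho$-analytic for $1<\rho<\rho(\Phi)$.
\item[(b)] On $\mathcal X=[-1,1]^d$, let $F$ be a series of moment products $\prod_b\E x^{\alpha_b}$.
Suppose that the absolute coefficients of the products of order $\sum_b|\alpha_b|=m$ sum to $O(\sigma^m)$, with $0<\sigma<1$.
Then $F$ is $\rho$-analytic for $1<\rho<(1+\sqrt{1-\sigma^2})/\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Partition $\mathcal X$ into cells of diameter at most $\xi$, and pick a point $a_c$ in each cell.

(a) Write $\E x=\sum_cp_ca_c+\xi\,\E u$ with $|u_i|\le1$.
Cauchy's estimates give $|\partial^\alpha\Phi|/\alpha!\le C\gamma^{-|\alpha|}$ on $\Omega_\rho$, with $\gamma>0$ independent of $\xi$.
For small $\xi<\gamma/W$, the Taylor series
\[
  \Phi(\E x)=\sum_\alpha\frac{\xi^{|\alpha|}}{\alpha!}\,\partial^\alpha\Phi\Big(\sum_cp_ca_c\Big)(\E u)^\alpha
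\]
is the required expansion.

(b) Write $\E x^\alpha=\sum_cp_ca_c^\alpha+|\alpha|\xi\,\E g_\alpha$ with $|g_\alpha|\le1$, and multiply out.
A product of order $m$ contributes at most $\prod_b(R_\rho+W|\alpha_b|\xi)\le(R_\rho+W\xi)^m$ to the sum in Definition~\ref{def:analytic}.
The condition on $\rho$ means $\sigma R_\rho<1$, so the sum converges for small $\xi$.
\end{proof}

\paragraph{The upper bound.}
We can now bound the bias for all admissible numbers of steps at once.

\begin{theorem}\label{thm:upper}
Let $F$ be $\rho_0$-analytic and $1<\rho<\rho_0$.
There are $C,\delta>0$ such that, for large $N$ and every $\delta$-admissible $\phi$,
\[
  \|\phi(\rS)F\|_\infty\le C\max_{j\ge2}\rho^{-j}\phi(\lambda_j),\qquad\|\psi(\rS)F-F\|_\infty\le\frac CN.
\]
\end{theorem}
\begin{proof}
Choose $\rho<\rho_1<\rho_2<\rho_0$, and take $W$ from Theorem~\ref{thm:key} for $\epsilon=\log(\rho_2/\rho_1)$.
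Expand $F$ as in Definition~\ref{def:analytic}, with the constant $W\rho_2$.
This fixes $D$.
Telescoping best approximations gives $f_\nu=\sum_{l\ge0}f_{\nu,l}$, with $\deg f_{\nu,l}\le l$ and $\sup_\Delta|f_{\nu,l}|\le C\rho_2^{-l}\sup_{\Delta_{\rho_0}}|f_\nu|$.
Let $F_m$ collect the terms with $l+r_\nu=m$, with the constants included in $F_1$.
Then $F=\sum_{m\ge1}F_m$ and $\|F_m\|_\infty\le C\rho_2^{-m}$.
By Theorem~\ref{thm:key}, there is $\delta_1>0$ such that, for $m\le M_1:=\lfloor\delta_1N\rfloor$,
\[
  F_m=\sum_{j\le m}\rQ_jF_m,\qquad
  \|\rQ_jF_m\|_\infty\le Ce^{\epsilon m}\rho_2^{-m}\sum_\nu(W\rho_2)^{r_\nu}\sup_{\Delta_{\rho_0}}|f_\nu|\le C\rho_1^{-m}.
\]
We may assume $2\delta_1\le\min(1,\log\rho_1)$.
For $m\le M_1$, \eqref{eq:lambda} then gives $1/\lambda_m-1\le e^{m^2/N}-1\le m^2\rho_1^{m/2}/N$.
With \eqref{eq:filter}, we obtain
\begin{equation}\label{eq:low}
  \|\phi(\rS)F_m\|_\infty\le Cm\rho_1^{-m}\phi(\lambda_m),\qquad
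  \|\psi(\rS)F_m-F_m\|_\infty\le Cm^3\rho_1^{-m/2}/N.
\end{equation}
Summed over $m\le M_1$, these terms satisfy the claimed bounds.

The remainder $\tilde F=\sum_{m>M_1}F_m$ has norm at most $Ce^{-2\gamma N}$, where $2\gamma=\delta_1\log\rho_2$.
Take $\delta$ from Lemma~\ref{lem:rough}, applied with $\gamma/(1+\log\rho)$ in place of $\epsilon$.
Then
\begin{equation}\label{eq:high}
  \|\phi(\rS)\tilde F\|_\infty+\|\psi(\rS)\tilde F-\tilde F\|_\infty\le Ce^{-\gamma N},\qquad
  \max_{j\ge2}\rho^{-j}\phi(\lambda_j)\ge e^{-\gamma N},
\end{equation}
which completes the proof.
\end{proof}

In particular, $k\le\delta N-1$ nonstationary steps give bias $O(\rho^{-k})$.
By \eqref{eq:lambda}, the ordinary bootstrap with $k+1=\lfloor e^{\delta N}\rfloor$ also has exponentially small bias.
By the second bound of the theorem, neither correction changes the standard deviation of the plug-in estimator by more than $C/N$.

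\subsection{The sharp rate}

From now on, $\Phi$ is real-analytic near $K$, $F=\Phi(\E x)$, and $\bias_{N,k}=\|\phi_k(\rS)F\|_\infty$ is the worst-case bias of the ordinary bootstrap over distributions on $K$.

\paragraph{Small bias forces good approximation.}
Theorem~\ref{thm:key} also lets us recover the high spectral components of $F$ from its bias.

\begin{lemma}\label{lem:lower}
Let $a_1,\dots,a_D\in K$ and $f(p)=\Phi(\sum_cp_ca_c)$.
There is $\gamma>0$ such that, for all integer sequences with $\log(k+1)=o(N)$, $m\to\infty$, and $m=o(N)$,
\[
  \sup_{j\ge2}\,e_{j-1}(f)\,\phi_k(\lambda_j)\le e^{o(m)}\big(\bias_{N,k}+e^{-\gamma m}\big).
\]
\end{lemma}
\begin{proof}
Regard $f$ as a functional on the sample space $\{1,\dots,D\}$.
Its bias is at most $\bias_{N,k}$.
It is $\rho_0$-analytic for some $\rho_0>1$, with an expansion consisting of one term with $r_\nu=0$.
Let $v=F_1+\dots+F_m$ in the proof of Theorem~\ref{thm:upper} for this expansion.
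This is a polynomial of degree at most $m$.
By \eqref{eq:low}, \eqref{eq:high}, and $m=o(N)$, there is $\gamma>0$, depending only on $f$, with
\[
  \|f-v\|_\infty+\|\phi_k(\rS)(f-v)\|_\infty\le Ce^{-\gamma m}.
\]
This settles the case $j>m$.
For $2\le j\le m$, write
\[
  v-\sum_{i<j}\rQ_iv=\sum_{i=j}^m\frac{\rQ_i\,\phi_k(\rS)v}{\phi_k(\lambda_i)}.
\]
The sum on the left is a polynomial of degree less than $j$.
The polynomial $\phi_k(\rS)v$ has degree at most $m$ and norm at most $\bias_{N,k}+Ce^{-\gamma m}$.
Since $m=o(N)$, Theorem~\ref{thm:key} with $r=0$ eventually applies for every $\epsilon$, and shows that $\rQ_i$ increases this norm by at most $e^{o(m)}$, uniformly in $i$.
The claim follows from $\phi_k(\lambda_j)\le\phi_k(\lambda_i)\le1$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $k=k_N$ satisfy $k/\sqrt N\to\infty$ and $\log k=o(N)$, and put $J_N=(2N\log(k/\sqrt N))^{1/2}$.
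Then
\[
  \limsup_{N\to\infty}\ \bias_{N,k}^{1/J_N}\le\frac1{\rho(\Phi)}.
\]
Equality holds whenever $J_{N+1}/J_N\to1$, for instance if $k=\lceil N^a\rceil$ with $a>1/2$, or if $k=\lceil\exp(N^a)\rceil$ with $0<a<1$.
\end{theorem}
\begin{proof}
Write $J=J_N$, so that $\sqrt N\ll J\ll N$.
Fix $\epsilon\in(0,1)$.
For $j\le(1-\epsilon)J$ and large $N$, \eqref{eq:lambda} gives $k\lambda_j\ge\sqrt N(k/\sqrt N)^\epsilon\gg J$.
For $j=\lceil J\rceil+1$, it gives $\lambda_j\le\sqrt N/k$.
Hence, for every $\rho>1$,
\begin{equation}\label{eq:cutoff}
  \phi_k(\lambda_{\lceil J\rceil+1})=e^{-o(J)},\qquad\max_{j\ge2}\rho^{-j}\phi_k(\lambda_j)=\rho^{-(1+o(1))J}.
\end{equation}
The inequality now follows from Lemma~\ref{lem:examples} and Theorem~\ref{thm:upper}.

Suppose that $J_{N+1}/J_N\to1$ and that the inequality is strict.
Then there is $\rho>\rho(\Phi)$ with $\bias_{N,k}\le\rho^{-J}$ for large $N$.
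Take points $a_1,\dots,a_D\in K$ that affinely span $\R^d$.
Lemma~\ref{lem:lower} with $m=\lceil\gamma^{-1}J\log\rho\rceil$, together with \eqref{eq:cutoff}, gives $e_{\lceil J\rceil}(f)\le\rho^{-J+o(J)}$.
Since $e_l(f)$ is nonincreasing and $J_{N+1}/J_N\to1$, we get $\limsup_le_l(f)^{1/l}\le1/\rho$.
By \eqref{eq:BWS}, $f$ extends holomorphically to $\Delta_\rho$.

The derivatives of $f$ along the fibers of $z\mapsto\sum_cz_ca_c$ vanish on $\Delta$, and hence on $\Delta_\rho$.
These fibers are convex.
So $f$ descends to a holomorphic function on the convex open image of $\Delta_\rho$, which agrees with $\Phi$ on the convex hull of the $a_c$.
By the identity theorem, adding points extends this function.
The images exhaust $\Omega_\rho$, so $\Phi$ extends holomorphically to $\Omega_\rho$.
This contradicts $\rho>\rho(\Phi)$.
\end{proof}

\paragraph{Inverting the mean of a random matrix.}
In Sch\"afer's example, we obtain the exponent for every subexponential number of iterations.

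\begin{corollary}\label{cor:inverse}
Let $0<\sigma\le1$, let $K$ be the set of symmetric $n\times n$ matrices with $0\preceq\mtx Y\preceq\sigma\Id$, and let $F=\operatorname{tr}(\Id+\E\mtx Y)^{-1}$.
Put $\rho=(1+\sqrt{1+\sigma})^2/\sigma$.
\begin{enumerate}
\item[(a)] Whenever $\log(k+1)=o(N)$,
\[
  \bias_{N,k}=e^{-(1+o(1))\Psi},\qquad\Psi=\min_{j\ge2}\big(j\log\rho-(k+1)\log(1-\lambda_j)\big).
\]
This is $e^{-\Theta(\sqrt N)}$ if $k\asymp\sqrt N$, and $\rho^{-(1+o(1))J_N}$ if $k/\sqrt N\to\infty$.
It is always $e^{-o(N)}$.
\item[(b)] After $N-1$ nonstationary steps, and also in the limit of infinitely many ordinary iterations, the absolute bias is at most $4n\big(\sigma/(1+\sigma/2)\big)^{N+1}$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) We have $\Psi\to\infty$, since $\lambda_j\to1$ for fixed $j$, and $\Psi=o(N)$ by Lemma~\ref{lem:rough}.
Note that $R_\rho=1+2/\sigma$.
For $\mtx Y\in\Omega_\rho$, the spectral norm of $\mtx Y-\sigma\Id/2$ is less than $R_\rho\sigma/2=1+\sigma/2$.
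So $\Id+\mtx Y$ is invertible, and $\rho(\Phi)\ge\rho$.
Theorem~\ref{thm:upper}, applied with $\rho^t$, gives $\bias_{N,k}\le C_te^{-t\Psi}$ for every $t\in(0,1)$.

For the lower bound, take the two points $\sigma\Id$ and $0$.
Then $f=n/(1+\sigma p_1)$ is a multiple of $1/(R_\rho+y)$, with $y=2p_1-1\in[-1,1]$.
For $j\ge1$, its $j$-th Chebyshev coefficient is a fixed nonzero multiple of $(-\rho)^{-j}$, and it has modulus at most $2e_{j-1}(f)$.
Lemma~\ref{lem:lower} with $m=\lceil2\Psi/\gamma\rceil$ gives $e^{-\Psi}\le e^{o(\Psi)}(\bias_{N,k}+e^{-2\Psi})$, as required.

The case $k/\sqrt N\to\infty$ follows from \eqref{eq:cutoff}.
For $k\asymp\sqrt N$, use that $\lambda_j\ge1/e$ for $j\le\sqrt N$ and $\lambda_j\le e^{-1/2}$ for $j=\lceil\sqrt N\rceil+1$, when $N$ is large.

(b) Expanding about $\sigma\Id/2$ gives the kernels $g_m=(-1)^m(1+\sigma/2)^{-m-1}\operatorname{tr}\prod_{i=1}^m(\mtx Y_i-\sigma\Id/2)$.
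Thus $a_m\le n(\sigma/2)^m(1+\sigma/2)^{-m-1}$, and $\sum_m(5/2)^ma_m<\infty$.
Theorem~\ref{thm:series} bounds the bias by
\[
  \sum_{m>N}2^{m+1}a_m\le\frac{2n}{1-\sigma/2}\Big(\frac\sigma{1+\sigma/2}\Big)^{N+1}.\qedhere
\]
\end{proof}

\section{Comparison, conclusion, and outlook}

\paragraph{Comparison to Sch\"afer.}
The matrix $\mtx S$, its relation to M\"obius inversion, and the nonstationary step sizes come from \cite{Sch}.
The argument there allows the terms of order above $\sqrt N$ to double at each iteration, which forces early stopping.
Our bounds on the spectral projections do not depend on $k$, so the iteration can continue.
This improves \eqref{eq:old} from $e^{-c\sqrt N}$ to $e^{-cN}$ for geometrically convergent expansions on a cube, and improves both applications of \eqref{eq:old} given there.
We do not claim an improvement for expansions that converge more slowly than geometrically.

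\paragraph{Comparison to results on the Bernstein operator.}
Cooper and Waldron \cite{CW} diagonalize $B_N$ and show that its eigenpolynomials of fixed degree tend to polynomials of Jacobi type.
Theorem~\ref{thm:key} is a quantitative counterpart that allows degrees proportional to $N$ and arbitrary distributions.
Jiao and Han \cite{JH} characterize the bias in the binomial model for fixed $k$.
They also record that it tends, as $k\to\infty$, to the error of equispaced Lagrange interpolation, which is the one-dimensional fact behind Theorem~\ref{thm:limit}.
By Runge's example, that error can diverge for analytic $\Phi$.
The upper restriction on $k$ in Theorem~\ref{thm:upper} therefore cannot be dropped.

\paragraph{Comparison to high-dimensional results.}
Koltchinskii \cite{Kol} and Liu and Sch\"afer \cite{LS} track the dimension for a fixed number of parametric bootstrap iterations.
Chang and Kuchibhotla \cite{CK} treat Gevrey functionals on Banach spaces with corrections of growing order, which use derivatives of the functional.
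These works address a different regime.
The constants in Theorem~\ref{thm:upper} depend on $F$, and through it on the dimension, while Theorems~\ref{thm:lattice}, \ref{thm:limit}, and~\ref{thm:series} involve only absolute constants.

\paragraph{Conclusion and outlook.}
On analytic functionals, $k$ ordinary iterations remove the spectral components up to degree about $(2N\log(k/\sqrt N))^{1/2}$, while $k$ nonstationary steps remove those up to degree $k+1$.
Our bound on the change in standard deviation concerns exact resampling expectations.
Replacing them by Monte Carlo averages preserves the bias but may add a large variance, and controlling this variance at moderate cost remains open.
So does the exact exponent when $\log k$ is proportional to $N$, where the transition to the Runge phenomenon takes place.

\end{document}
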